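\documentclass[leqno,12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Minimal enclosing balls in finite dimensions\\ via furthest points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two furthest-point queries locate the center of a finite set in a metric tree. In a general Hadamard space, $O(1/\epsilon)$ queries give an enclosing ball of radius within a factor $1+\epsilon$ of minimal. We study Hadamard spaces of finite dimension $n\ge2$, with no lower curvature bound, counting queries and treating all other computation as free. For fixed $n$, we show that $O(\log^{n-1}(1/\epsilon))$ queries suffice, even if each answer may fall short of furthest by a fixed proper fraction of the optimality gap at the query point. For every positive such fraction, this order is optimal. With exact answers, $\Omega(\log^{n-2}(1/\epsilon))$ queries are still necessary in the worst case, and no method has a query bound polynomial in $n$ and $\log(1/\epsilon)$.
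\end{abstract}

\medskip

Given a bounded set $A$ in a metric space $(X,d)$, the smallest ball around a point $x$ that contains $A$ has radius $f(x)=\sup_A d(x,\cdot)$. The \textit{minimal enclosing ball problem} is to minimize $f$. Writing $f^*=\inf f$, we call $x$ an \textit{$\epsilon$-center} if $f(x)\le(1+\epsilon)f^*$. The simplest algorithms inspect $A$ in just one way: they name a point of $X$ and ask for a point of $A$ furthest from it. How many such queries does an $\epsilon$-center require?

Among \textit{Hadamard spaces} (complete CAT(0) spaces), two extremes are familiar. In a metric tree, Handler's algorithm \cite{Handler} finds the exact center with two queries. With no restriction on dimension, one can use the method of B\u adoiu and Clarkson \cite{BC}, which repeatedly steps along the geodesic towards a furthest point. Improving on \cite{LLN}, Goodwin and Lewis \cite{GL} proved that it needs only $O(1/\epsilon)$ queries in any Hadamard space.

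Between these extremes lie the spaces of finite dimension. In $\R^n$, cutting planes reduce the count to $O(n\log(1/\epsilon))$ \cite{NY}. Logarithmic dependence on the accuracy is also available on Hadamard manifolds, with bounds that involve volume growth \cite{Rusciano}, and for finite sets of positive-definite matrices, through interior-point methods whose bounds involve the size and radius of the set \cite{HNW}. Hyperbolic space likewise admits special fast methods \cite{CK}. These techniques do not cover general finite-dimensional Hadamard spaces, where geodesics may branch without limit and balls need not be compact. We know of no published bound better than $O(1/\epsilon)$ that holds in all such spaces. In the other direction, negative curvature is known to obstruct convex optimization \cite{HM,CB,Criscitiello,Wu}. Those lower bounds concern local, first-order oracles. A furthest point reveals much more, since its distance function bounds $f$ from below on the whole space.

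We work in the following setting.

\begin{assumption}~\label{A}
\begin{enumerate}[label=(\roman*)]
\item $(X,d)$ is a Hadamard space of dimension at most $n$, where $n\ge2$. In other words, its compact subsets have covering dimension at most $n$.
\item $A$ is a nonempty bounded subset of $X$, and the supremum defining $f(x)$ is attained for every $x\in X$.
\end{enumerate}
\end{assumption}

\noindent
This notion of dimension agrees with Kleiner's geometric dimension \cite[Theorem A]{Kleiner}, and has its usual meaning for manifolds and cubical complexes.

\begin{definition}
Let $0<\alpha\le1$. An \textit{$\alpha$-oracle} for $A$ answers a query $x\in X$ with a point $a\in A$ satisfying
\[
d(x,a)-f^*~\ge~\alpha\big(f(x)-f^*\big).
\]
\end{definition}

\noindent
A $1$-oracle thus returns exact furthest points. Smaller values of $\alpha$ allow multiplicative errors like those studied for Frank--Wolfe methods \cite{LJSP}. An algorithm knows $X$, $n$, $\alpha$, $\epsilon$ and one point of $A$. As usual in oracle complexity \cite{NY}, it pays only for queries: it may solve exactly any auxiliary problem involving the points it has seen.

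Theorems \ref{upper} and \ref{lower} below show that, for fixed $n\ge2$ and $\alpha$, the optimal worst-case number of queries as $\epsilon\downarrow0$ is
\[
\begin{array}{ll}
\Theta\big(\log^{n-1}(1/\epsilon)\big) & \text{if }\alpha<1,\\[4pt]
\Omega\big(\log^{n-2}(1/\epsilon)\big)\text{ and }O\big(\log^{n-1}(1/\epsilon)\big)\quad & \text{if }\alpha=1.
\end{array}
\]
The upper bound continues the pattern begun by Handler's constant bound for $n=1$. The lower bounds show that, in contrast with Euclidean space, the dimension belongs in the exponent.

Our algorithm is a recursive level method in the spirit of \cite{LNN}. Each layer of the recursion costs one logarithm and finds a new direction along which the distances to all known points of $A$ increase slowly. These directions are nearly orthogonal, so there can be at most $n$ of them. In fact there is room for only $n-1$, because moving towards a suitable point of $A$ supplies one more. We record the directions in a coarse version of the \textit{strainers} of \cite{BGP}, which were adapted to upper curvature bounds in \cite{LN}.

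We write $B(z,r)$ for a closed ball, and $(1-t)x+ty$ for the point a fraction $t$ along the geodesic from $x$ to $y$. To \textit{slide} $x$ towards $p$ by $s$ is to move it a distance $s$ along the geodesic to $p$. We use some standard facts from \cite{BH,Bacak}. The distance between two geodesics is a convex function of $t$. Continuous convex functions attain their minima on nonempty bounded closed convex sets. If $\bar x$ is the nearest point to $x$ in a closed convex set $C$, then
\begin{equation}\label{proj}
d^2(x,y)~\ge~d^2(x,\bar x)+d^2(\bar x,y)\qquad(y\in C).
\end{equation}
Angles $\angle_x(p,q)$ satisfy the triangle inequality and are no larger than their Euclidean comparison angles. Finally, as $x$ slides towards $p$, the right derivative of $d(\cdot,q)$ is $-\cos\angle_x(p,q)$. Dimension enters through two known properties.

\begin{lemma}\label{dimension}
Suppose that Assumption \ref{A}(i) holds.
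\begin{enumerate}[label=(\roman*)]
\item Under any continuous map from an $(n+1)$-dimensional box into $X$, the images of some two opposite faces intersect.
\item Every nonempty finite subset of $X$ contains a set of at most $n+1$ points with the same minimal enclosing radius.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (ii) is \cite[Lemma 3.1]{CL}. If (i) failed, then in the compact image we could separate the $n+1$ pairs of face images by closed sets with empty intersection \cite[1.7.9]{Engelking}. Their preimages would separate the opposite faces of the box, and such separators always have a common point \cite[1.8.1]{Engelking}.
\end{proof}

We take Assumption \ref{A} for granted until Theorem \ref{upper} is proved. At any moment, the \textit{model} $m(x)$ is the largest distance from $x$ to a known point of $A$. It is convex and $1$-Lipschitz, is at most $f$, and can only grow with time. Fix a number $\lambda>0$ such that $m\ge\lambda$ on $X$. Since $\lambda\le f^*$, the definition of the oracle gives
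\begin{equation}\label{certify}
f(x)-\lambda~\le~\frac{m(x)-\lambda}{\alpha}\qquad\text{once $x$ has been queried.}
\end{equation}

\begin{definition}
Let $0<\theta\le1$. A \textit{$\theta$-frame of order $k$}, with center $z$ and radius $r>0$, consists of $k$ pairs of points $\{p,\bar p\}$ with the following properties, where $u_p=d(\cdot,p)-d(z,p)$.
\begin{enumerate}[label=(\alph*)]
\item Each of the $2k$ points $p$ satisfies $d(z,p)\ge r/\theta$.
\item Points $p,q$ in different pairs satisfy
\[
d^2(p,q)~\le~ d^2(z,p)+d^2(z,q)+2\theta\, d(z,p)\,d(z,q).
\]
\item Each pair satisfies $u_p+u_{\bar p}\ge-r-\theta\, d(\cdot,z)$ on $X$.
\end{enumerate}
The frame is \textit{viable at level $M>0$} if the current model has two further properties.
\begin{enumerate}[label=(\alph*),start=4]
\item Some point $w\in B(z,r)$ satisfies $m(w)\le\lambda+M$.
\item For each of the points $p$, some point $p'$ satisfies $d(p,p')\le\theta\, d(z,p)$ and $m(p')\le\lambda+\theta M d(z,p)/r$.
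\end{enumerate}
To \textit{$K$-resolve} the frame at level $M$ is to make queries and then either stop with the frame no longer viable, or return a queried point $x\in B(z,Kr)$ satisfying $m(x)\le\lambda+KM$.
\end{definition}

We write $o(1)$ for quantities that tend to zero with $\theta$, uniformly over spaces, frames and levels, when the other constants are fixed. For a fixed constant $C$ and $x\in B(z,Cr)$, property (a) gives $d(x,p)=(1+o(1))d(z,p)$. For $p,q$ in different pairs, (a) and (b) also give
\[
d^2(x,p)+d^2(x,q)-d^2(p,q)~\ge~-(2+4C)\theta\, d(z,p)\,d(z,q).
\]
Consequently
\begin{equation}\label{angle}
\angle_x(p,q)~\le~\frac{\pi}{2}+o(1)\qquad\big(x\in B(z,Cr)\big).
\end{equation}
Within this ball, therefore, sliding towards $p$ by $s$ raises $u_q$ by at most $o(1)s$. For a viable frame we similarly have $\angle_x(p,p')=o(1)$.

The two points of a pair look opposite only coarsely: from a small branch near $z$, they may even lie in the same direction. We avoid such locations by solving a convex problem. Consider a frame of order $k\le n-1$, viable at level $M$. Fix a constant $h$ with $0<h\le\frac{1}{128n}$, set $\delta=h^2/16$ and $K_0=8n/\delta$, and suppose $n\theta\le\delta$. Define
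\begin{gather*}
\Phi=\sum_{\text{pairs}}\max\{u_p,u_{\bar p}\},\qquad V=\Phi+\delta\, d(\cdot,z)+nr,\\
Q=\Big\{x\in X:\ \frac{m(x)-\lambda}{M}+\frac{V(x)}{2nr}\le2\Big\}.
\end{gather*}
The set $Q$ is closed and convex, and shrinks as the model grows. It contains the point $w$ of property (d), since $V(w)\le2nr$. Property (c) implies $V\ge\frac{\delta}{2}d(\cdot,z)$, so
\begin{equation}\label{Q}
m(x)\le\lambda+2M\quad\text{and}\quad d(x,z)\le K_0r\qquad(x\in Q).
\end{equation}
Call a point $y$ \textit{balanced} if every pair satisfies
\[
u_p(y)=u_{\bar p}(y)\qquad\text{and}\qquad u_p+u_{\bar p}~\ge~2u_p(y)-h\,d(\cdot,y)\ \text{ on }X.
\]
This property does not depend on the model.

\begin{lemma}\label{balanced}
If $\theta$ is sufficiently small in terms of $n$ and $h$, then the following hold.
\begin{enumerate}[label=(\roman*)]
\item While the frame is viable, for any $c\in X$, every minimizer of $\Phi+\delta\, d(\cdot,c)$ over $Q$ is balanced.
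\item Suppose that $y$ and $y'$ are balanced and $d(c,y')\le4h\,d(c,y)$. Then the unit-speed geodesic $\gamma$ from $y$ to $c$ satisfies $|u_p(\gamma(s))-u_p(y)|\le6hs$ for all $s$ and all points $p$ of the frame.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $y$ be a minimizer, and fix a pair $\{p,\bar p\}$. For small $t>0$, consider three paths issuing from $y$: the slide by $t$ towards $p'$, the slide by $t$ towards $\bar p'$, and the midpoint of these two points. Each stays within distance $t$ of $y$. By the \textit{rate} of a function along a path we mean its upper right derivative at $t=0$. For a convex function, the rate along the third path is at most the average of the other two rates.

By convexity, property (e) and the bound $m(y)\ge\lambda$, the rate of $m$ along each path is at most $2\theta M/r$. Suppose that $\Phi$ had rate at most $-2\delta$ along one of them. Then both $V$ and the objective would have rate at most $-\delta$, and the function defining $Q$ would have rate at most $\frac{2\theta}{r}-\frac{\delta}{2nr}<0$. This contradicts minimality, so all three rates of $\Phi$ exceed $-2\delta$.

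By \eqref{angle}, the other pairs contribute at most $o(1)$ to these rates. If $u_p(y)>u_{\bar p}(y)$, then the rate of $\Phi$ along the first path is at most $-1+o(1)$, which is impossible. By symmetry, $u_p(y)=u_{\bar p}(y)$. Now let $\omega=\angle_y(p,\bar p)$. Along the third path, both $u_p$ and $u_{\bar p}$ have rate at most $-\frac12(1+\cos\omega)+o(1)$. Hence $\cos^2(\omega/2)\le2\delta+o(1)\le4\delta$. For any point $x\ne y$, the angles $\beta=\angle_y(x,p)$ and $\bar\beta=\angle_y(x,\bar p)$ have sum at least $\omega$, so
\[
\cos\beta+\cos\bar\beta~=~2\cos\frac{\beta+\bar\beta}{2}\cos\frac{\beta-\bar\beta}{2}~\le~2\cos\frac{\omega}{2}~\le~4\sqrt\delta~=~h.
\]
The convex function $u_p+u_{\bar p}$ thus has initial slope at least $-h$ along the geodesic from $y$ to $x$, as required.

(ii) Let $\Delta=d(c,y)$. Since $y'$ is balanced and $u_p(y)=u_{\bar p}(y)$, we have $u_p(y')-u_p(y)\le\frac h2d(y,y')\le h\Delta$. Hence $u_p(c)-u_p(y)\le5h\Delta$, and convexity gives $u_p(\gamma(s))-u_p(y)\le5hs$. The same bound holds for $\bar p$, and then the balance of $y$ gives $u_p(\gamma(s))-u_p(y)\ge-6hs$.
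\end{proof}

The next result starts the recursion, and is where we save a logarithm. It exploits the fact that the model is built from distance functions, each of which we can decrease at unit rate.

\begin{lemma}\label{base}
There are constants $\theta$ and $K$, depending only on $n$, such that every $\theta$-frame of order $n-1$ can be $K$-resolved, at any level, with at most one query.
\end{lemma}

\begin{proof}
Take $h=\frac1{128n}$ and $K\ge2K_0+2$. We may suppose that the frame is viable. Let $m_0$ be the current model, and query a balanced point $y\in Q$. Suppose that afterwards $m(y)>\lambda+KM$ and the frame is still viable. We will construct a box that contradicts Lemma \ref{dimension}(i).

The new set $Q$ contains a balanced point $y'$. By \eqref{Q}, the distance $\Delta=d(y,y')$ satisfies $(K-2)M<\Delta\le2K_0r$, so in particular $M\le r$. Let $\gamma$ be the geodesic from $y$ to $y'$, choose one point $p_i$ from each pair, and set $S=\Delta/(4n)$. For $(t,s)\in[0,\Delta]\times[0,S]^{n-1}$, obtain a point $\varphi(t,s)$ from $\gamma(t)$ by sliding towards $p_i$ by $s_i$, for $i=1,\dots,n-1$ in turn. The map $\varphi$ is continuous, and all the slides stay in $B(z,2K_0r)$.

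At $x=\varphi(t,s)$, Lemma \ref{balanced}(ii) with $c=y'$ and inequality \eqref{angle} give
\begin{align*}
u_{p_i}(x)-u_{p_i}(y)&~\le~(6h+o(1))\Delta-s_i,\\
u_{\bar p_i}(x)-u_{\bar p_i}(y)&~\le~(6h+o(1))\Delta+s_i.
\end{align*}
Since $y$ is balanced, the left-hand sides have sum at least $-\frac54h\Delta$. For small $\theta$ we deduce
\[
|u_{p_i}(x)-u_{p_i}(y)+s_i|~\le~8h\Delta~\le~S/4.
\]
The images of the faces $s_i=0$ and $s_i=S$ are therefore at least $S/2$ apart. So are the images of the faces $t=0$ and $t=\Delta$, since the slides have total length at most $\Delta/4$.

Next, $m_0\le\lambda+2M$ on $\gamma$. Property (e) and the bound $M\le r$ give $m_0(p_i)\le\lambda+2\theta\, d(z,p_i)$. Since $m_0$ is convex and at least $\lambda$, the slides raise it by at most $o(1)\Delta$. Thus $m_0\le\lambda+\zeta$ on the image $Z$ of $\varphi$, where $\zeta=2M+o(1)\Delta$. By choosing $K$ large and $\theta$ small, we ensure $(n+1)\zeta<S/5$.

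By Lemma \ref{dimension}(ii), there are points $a_0,\dots,a_n$ among those defining $m_0$ such that $\max_i d(\cdot,a_i)\ge\lambda$ on $X$. We claim that one of them, say $a$, satisfies
\begin{equation}\label{pinned}
\lambda-n\zeta~\le~d(\cdot,a)~\le~\lambda+\zeta\qquad\text{on }Z.
\end{equation}
Otherwise there are points $x_i\in Z$ with $d(x_i,a_i)<\lambda-n\zeta$ for each $i$. Averaging them successively along geodesics, with equal weights, gives a point $x$ such that
\[
d(x,a_i)~\le~\frac1{n+1}\sum_{j=0}^n d(x_j,a_i)~<~\lambda\qquad\text{for all }i,
\]
which is impossible.

Since $y,y'\in Z$, we have $\lambda+\zeta\ge\Delta/2$, and hence $d(\cdot,a)\ge S/5$ on $Z$. We may therefore follow $\varphi$ by one more slide, towards $a$, of any length in $[0,S/5]$. The old pairs of opposite faces keep disjoint images, because $2S/5<S/2$. By \eqref{pinned}, the new pair also has disjoint images. The resulting box has dimension $n+1$, giving the contradiction.
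\end{proof}

We resolve frames of lower order by adding pairs to them. Let $1\le k\le n-2$, and suppose that we can $K'$-resolve $\theta'$-frames of order $k+1$, where $K'\ge1$. Choose
\[
h=\min\Big\{\frac1{128n},\frac{\theta'}{18},\frac{\alpha}{4K'}\Big\},\qquad K=\max\Big\{2K_0,\frac{8K'}{\alpha}\Big\},
\]
and consider Algorithm \ref{inner}. We call an iteration a \textit{success} if it produces a new point $x^{J+1}$, and a \textit{failure} otherwise. The number $R$ is its \textit{scale}.

\begin{algorithm}[ht]
\caption{Resolve a Viable Frame of Order $k$ at Level $M$}\label{inner}
\begin{algorithmic}
\State Query a balanced point $x^0\in Q$; set $J\gets0$ and $G\gets(m(x^0)-\lambda)/\alpha$
\While{the frame is viable}
\State \textbf{if} $m(x^J)\le\lambda+KM$ \textbf{then return} $x^J$
\State Choose $y$ minimizing $\Phi+\delta\, d(\cdot,x^J)$ over $Q$
\State Choose $j\le J$ maximizing $2^{j-J}d(y,x^j)$, and let $R$ be the maximum
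\State Let $\gamma$ be the unit-speed geodesic from $y$ to $x^j$, and set $\ell\gets hR/(K'+1)$
\State Form a new frame: add the pair $\{y,\gamma(2\ell)\}$, with center $\gamma(\ell)$ and radius $\theta'\ell$
\State $K'$-resolve the new frame at level $M'=\alpha G/(2K')$
\State \textbf{if} this returns a point $x$ \textbf{then} $x^{J+1}\gets x$, \ $J\gets J+1$, \ $G\gets G/2$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{recursion}
For each $k=1,\dots,n-1$ there are constants $\theta$ and $K\ge1$ such that every $\theta$-frame of order $k$ and radius $r$ can be $K$-resolved at level $M$ with $O\big(\log^{n-1-k}(2+r/M)\big)$ queries. All the constants depend only on $n$ and $\alpha$.
\end{lemma}

\begin{proof}
Starting from Lemma \ref{base}, we use downward induction on $k$ and analyze Algorithm \ref{inner} for sufficiently small $\theta$.

We first record what the iterations preserve. If the point $x^J$ is produced by an iteration with point $y^J$ and scale $R^J$, then $d(x^J,y^J)\le\ell+K'\theta'\ell\le hR^J$. By \eqref{Q} and induction, all the points $x^j$ lie in $B(z,2K_0r)$, and every scale is at most $3K_0r$. Inequality \eqref{certify} shows that
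\begin{equation}\label{values}
f(x^j)~\le~\lambda+2^{J-j}G\qquad(j\le J).
\end{equation}
In an iteration that does not return, we have $m(x^J)>\lambda+KM$. Hence $G>KM$, so that $M'>4M$, and also $R\ge d(y,x^J)\ge(K-2)M\ge M$.

Scales cannot fall abruptly. The $1$-Lipschitz functions $N_J=\max_{j\le J}2^{j-J}d(\cdot,x^j)$ satisfy $N_J=\max\{\frac12N_{J-1},d(\cdot,x^J)\}$ and $N_{J-1}(y^J)=R^J$ for $J\ge1$. Therefore $3N_J\ge N_{J-1}+d(\cdot,x^J)\ge(1-h)R^J$, so
\begin{equation}\label{scale}
N_J~\ge~R^J/4\qquad\text{on }X.
\end{equation}
The index $j$ chosen in an iteration satisfies $N_j(y)=d(y,x^j)$. If $j\ge1$, then \eqref{scale} gives $d(x^j,y^j)\le4h\,d(x^j,y)$, and if $j=0$, then $x^j$ is itself balanced. In either case Lemma \ref{balanced}(ii) applies to $\gamma$.

\smallskip
\textit{The new frame is a $\theta'$-frame.} Write $z'=\gamma(\ell)$ and $r'=\theta'\ell$. Properties (a) and (c) are immediate for the new pair. Since $z'\in B(z,2K_0r)$ and $\ell\le3K_0r$, properties (a) and (b) hold for the old points when $\theta$ is small, by the estimates preceding \eqref{angle}. For an old point $p$ and a new point $q$, Lemma \ref{balanced}(ii) gives
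\[
d(q,p)~\le~ d(z',p)+18h\ell~\le~ d(z',p)+\theta'\ell,
\]
and squaring proves (b). Finally, for an old pair, the function $e=u_p+u_{\bar p}$ satisfies
\[
e(x)-e(z')~\ge~-h\,d(x,y)-12h\ell~\ge~-\theta'd(x,z')-r'\qquad(x\in X),
\]
which proves (c).

\smallskip
\textit{Failures remove a ball from $Q$.} Let $\beta=\theta'h/(K'+1)$, so that $r'=\beta R$. We claim that if the original frame remains viable after a failure, then
\begin{equation}\label{exclude}
\dist(y,Q)>\beta R.
\end{equation}
Otherwise, take $y'\in Q$ within distance $r'$ of $y$. For $s\in\{0,\ell,2\ell\}$ and $t=s/d(y,x^j)$, the point $(1-t)y'+tx^j$ lies within distance $r'$ of $\gamma(s)$. By \eqref{Q} and \eqref{values}, its model value is at most
\[
\lambda+2M+sG/R~\le~\lambda+2M+hG~\le~\lambda+M'.
\]
These three points verify property (d) for the new frame, and property (e) for the new pair. For small $\theta$, the existing points $p'$ verify (e) for the old pairs, because $M'\ge M$ and $\ell\le3K_0r$. The new frame is thus still viable, contradicting the failure.

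\smallskip
\textit{There are $O(\Lambda)$ iterations, where $\Lambda=\log(2+r/M)$.} If the loop is entered, then property (d) shows that initially $\alpha G\le M+(K_0+1)r$. Hence there are $O(\Lambda)$ successes.

To count failures, set $c=\beta^2/200$, let $N$ be a large constant, and let $D>0$. Consider $N$ failures with scales in $[D,2D)$. We claim that the successes between the first and the last of them have scales summing to at least $cD$. Suppose not. A success moves the current point $x^J$ by at most twice its scale, so throughout this period $x^J$ stays within distance $2cD$ of its initial position $x$. The points $y$ of the $N$ failures then lie in $B(x,3D)$. Since $\Phi$ is $n$-Lipschitz, if $N$ is large enough then two of them, $y$ and a later point $y'$, satisfy
\[
|\Phi(y)-\Phi(y')|\le\delta cD\qquad\text{and}\qquad|d(y,x)-d(y',x)|\le cD.
\]
Their midpoint $v$ lay in $Q$ when $y$ was chosen, and $\Phi(v)\le\Phi(y)+\delta cD$. The minimality of $y$ therefore gives $d(v,x)\ge d(y,x)-5cD$. Put $\rho=d(y,x)+cD\le4D$. By \eqref{exclude} we have $d(y,y')>\beta D$, so the CAT(0) inequality yields
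\[
\tfrac14\beta^2D^2~\le~\rho^2-d^2(v,x)~\le~12cD\rho~\le~48cD^2.
\]
This contradiction proves the claim.

The claim remains true if we count only successes of scale at most $8D$. Indeed, by \eqref{scale}, the last success of the period has scale at most $8D$, and each success has scale at least a quarter that of the previous one. So if some success of the period has scale above $8D$, then another has scale in $(2D,8D]$.

Grouping the failures with scales in $[D,2D)$ into consecutive batches of size $N$, we see that their number is at most
\[
N\Big(1+\frac{1}{cD}\sum_{J\,:\,R^J\le8D}R^J\Big).
\]
Now sum over the $O(\Lambda)$ values $D=M,2M,4M,\dots$ not exceeding $3K_0r$. Each success contributes at most $16N/c$ in total, so there are $O(\Lambda)$ failures.

Since $r'/M'\le3K_0r/M$, each iteration costs $O(\Lambda^{n-2-k})$ queries. This completes the induction.
\end{proof}

It remains to deal with the unknown value $f^*$. Bisecting on it would cost a further logarithm, so instead we maintain the bound $\lambda$, a gap $G>0$, and distinct points $c,c'$ such that
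\begin{equation}\label{state}
m\ge\lambda\ \text{ on }X,\qquad f(c)\le\lambda+G,\qquad f(c')\le\lambda+2G.
\end{equation}
Write $\rho=d(c,c')$, take $\theta$ and $K$ from Lemma \ref{recursion} with $k=1$, set $E=1+4K/\alpha$, and let $H\ge4^{n+2}E$ be a large constant.

Given a closed convex set $S\subset B(c,H\rho)$ and a level $M\ge\alpha G/(4K)$, we define a procedure \textsc{Search}$(S,M)$. While the set $P=\{x\in S:m(x)\le\lambda+M\}$ is nonempty, let $y$ be its nearest point to $c$. Let $\gamma$ be the geodesic from $y$ to whichever of $c,c'$ is further from $y$; its length is at least $\rho/2$. With $\ell=\alpha\rho/(32K)$, the pair $\{y,\gamma(2\ell)\}$ is a $\theta$-frame of order one with center $\gamma(\ell)$ and radius $\theta\ell$. We $K$-resolve it at level $2M$. If this returns a point $x$, then the search returns $x$, and \eqref{certify} gives
\begin{equation}\label{search}
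\dist(x,S)\le\rho\qquad\text{and}\qquad f(x)\le\lambda+2KM/\alpha.
\end{equation}
Otherwise the frame is no longer viable, and we repeat. In that case the argument for \eqref{exclude} shows $\dist(y,P)>\theta\ell$, since the three points used there now have model values at most $\lambda+M+(4\ell/\rho)2G\le\lambda+2M$. By \eqref{proj}, the quantity $\dist^2(c,P)$ has grown by at least $(\theta\ell)^2$. It cannot exceed $(H\rho)^2$ while $P$ is nonempty. After resolving a bounded number of frames, therefore, the search either returns a point satisfying \eqref{search}, or ends with $m>\lambda+M$ on $S$.

\begin{algorithm}[ht]
\caption{Approximate Minimal Enclosing Ball in Dimension $n$}\label{outer}
\begin{algorithmic}
\State Query the given point $c\in A$, obtaining $c'$; set $\lambda\gets d(c,c')/2$ and $G\gets3\lambda$
\While{$G>\epsilon\lambda$}
\State $\rho\gets d(c,c')$, \ $M\gets\alpha G/(4K)$
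\If{\textsc{Search}$(B(c,H\rho),M)$ returns a point $x$}
\State Let $b$ be whichever of $c,c'$ is further from $x$
\State $c\gets x$, \ $c'\gets\frac23x+\frac13b$, \ $G\gets G/2$ \Comment{update 1}
\Else
\Repeat
\If{$m>\lambda+M$ on $X$}
\State $\lambda\gets\lambda+M$, \ $G\gets G-M$, \ $c'\gets\frac12c+\frac12c'$ \Comment{update 2}
\Else
\State Let $q$ be the nearest point to $c$ with $m(q)\le\lambda+M$
\State $S\gets\{x\in B(c,4^{n+2}E\rho):\ d(x,q)\le d(c,q)-E\rho\}$
\If{\textsc{Search}$(S,G)$ returns a point $x$}
\State $c'\gets(1-\frac{\alpha}{2K})c+\frac{\alpha}{2K}x$ \Comment{update 3}
\EndIf
\EndIf
\Until{an update occurs}
\EndIf
\EndWhile
\State \Return $c$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Suppose that Assumption \ref{A} holds, $0<\alpha\le1$ and $0<\epsilon\le\frac12$. If $H$ is a sufficiently large constant, then with any $\alpha$-oracle, Algorithm \ref{outer} returns an $\epsilon$-center after at most
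\[
C\log^{n-1}(1/\epsilon)
\]
queries. The constants $H$ and $C$ depend only on $n$ and $\alpha$.
\end{theorem}

\begin{proof}
The first answer satisfies $d(c,c')\ge f^*$, and $f\le2f^*$ on $A$. If $c'=c$, then $f^*=0$ and $c$ is the center. Otherwise \eqref{state} holds initially. By \eqref{search} and the convexity of $f$, each of the three updates preserves it. On termination we thus have $f(c)\le(1+\epsilon)\lambda\le(1+\epsilon)f^*$.

We claim that the inner loop makes at most $n$ searches that return no point. Suppose that it makes $n+1$, with points $q_1,\dots,q_{n+1}$. Since the search of $B(c,H\rho)$ returned no point, each $q_i$ lies outside that ball. For $i<j$, the point $q_j$ lies in the convex set in which $q_i$ was nearest to $c$, so \eqref{proj} gives $d(q_i,q_j)\le d(c,q_j)$. The estimates leading to \eqref{angle}, with $r=\rho$ and $1/H$ in place of $\theta$, now show that $\angle_x(q_i,q_j)\le\frac\pi2+o(1)$ on $B(c,4^{n+2}E\rho)$, as $H\to\infty$.

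Starting from $c$, slide towards $q_{n+1},q_n,\dots,q_1$ in that order, the slide towards $q_i$ having length $s_i\in[0,4^iE\rho]$. All these slides stay in $B(c,4^{n+2}E\rho)$. Fix $i$, and let
\[
\psi=\frac{d(\cdot,q_i)-d(c,q_i)}{E\rho}.
\]
Just before the slide towards $q_i$, the point lies in the convex hull of $c,q_{i+1},\dots,q_{n+1}$. On this hull, the model at the end of the $i$th search is at most $\lambda+G$. The point therefore lies outside the $i$th set $S$, so it satisfies $\psi>-1$. For large $H$, the angle bound shows that it also satisfies $\psi\le1$. The slides after the one towards $q_i$ change $\psi$ by at most $(4^i-4)/3$. Hence the final point satisfies
\[
\psi\ge-\frac{4^i-1}{3}\ \text{ if }s_i=0,\qquad\quad\psi\le-\frac{2\cdot4^i+1}{3}\ \text{ if }s_i=4^iE\rho.
\]
Every pair of opposite faces thus has disjoint images. This contradicts Lemma \ref{dimension}(i) and proves the claim.

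Updates 1 and 2 multiply $G$ by at most $1-\alpha/(4K)$, so they occur $O(\log(1/\epsilon))$ times. They divide $\rho$ by at most $6$. In update 3 we have $d(c,x)\ge(E-1)\rho$, so $\rho$ at least doubles. Let $\lambda_0$ be the initial value of $\lambda$. Then $\rho$ starts at $2\lambda_0$, and since $\lambda+G$ never increases, we always have $\rho\le f(c)+f(c')\le12\lambda_0$. Update 3 therefore also occurs $O(\log(1/\epsilon))$ times.

In all, the algorithm resolves $O(\log(1/\epsilon))$ frames of order one. Each has radius at most $12\lambda_0$ and level at least $\alpha\epsilon\lambda_0/(2K)$, so by Lemma \ref{recursion} it costs $O(\log^{n-2}(1/\epsilon))$ queries.
\end{proof}

The recursion may look wasteful, since the analysis gives each inner problem no credit for the previous one. Euclidean cutting-plane methods do reuse such information. We next show that branching can make it worthless. We build a tree of cones, glued at single points, in which finding the correct exit from each cone is a fresh problem of one dimension less. As in the classical lower bounds \cite{NY}, the instance is revealed gradually, here as a string of bits. For a binary string $\omega$, we write $\omega|t$ for its prefix of length $t$.

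\begin{lemma}\label{strings}
Let $k\ge1$ and $N\ge2$ be integers, and set $T=N^k$ and $\tau=2^{-8kN}$. There exist a compact Hadamard space $Y$ of dimension at most $k$ and diameter at most $\frac12$, a labeling $\chi\colon Y\to\{0,1\}^T$, and convex $1$-Lipschitz functions $g_\pi\colon Y\to\R_+$, indexed by the nonempty binary strings $\pi$ of length at most $T$, such that every $\omega\in\{0,1\}^T$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $g_{\omega|1}\le g_{\omega|2}\le\dots\le g_\omega$.
\item $g_\omega$ vanishes at some point $o_\omega$.
\item If $\chi(y)$ and $\omega$ first differ in position $t$, then $g_{\omega|t}(y)=g_\omega(y)\ge\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$, take the binary tree of depth $N$ with unit edges, its vertices indexed by strings. Let $D_\pi$ be the subtree rooted at $\pi$, define
\[
g_\pi=\max_{1\le s\le|\pi|}4^{-s}\dist(\cdot,D_{\pi|s}),
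\]
and label each point by a nearest vertex, padded with zeros. Properties (i) and (ii) are clear. In the situation of (iii), the distance $\Delta=\dist(y,D_{\omega|t})$ is at least $\frac12$, and for $s>t$ we have $\dist(y,D_{\omega|s})=\Delta+s-t\le4^{s-t}\Delta$. Hence $g_{\omega|t}(y)=g_\omega(y)\ge4^{-N}/2$. Dividing the metric and the functions by $4N$ completes this case.

Now suppose that we have the objects for $k$. By (ii) and (iii) we have $\chi(o_\beta)=\beta$ for each $\beta\in\{0,1\}^T$, so the points $o_\beta$ are distinct. Let $C$ be the unit ball about the apex in the Euclidean cone over $Y$. Its points are written $(u,y)\in[0,1]\times Y$, and
\[
d^2\big((u,y),(u',y')\big)=u^2+u'^2-2uu'\cos d(y,y').
\]
This is a compact Hadamard space \cite[II.3.14]{BH} of dimension at most $k+1$. Call the points $(1,o_\beta)$ its \textit{exits}. Fix $y_0\in Y$, and call the ball of radius $\frac12$ about $(1,y_0)$ its \textit{core}. The core contains the exits, and all its points satisfy $u\ge\frac12$.

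The functions $\hat g_\pi(u,y)=u\,g_\pi(y)$ are convex and $2$-Lipschitz on $C$. Indeed, each geodesic of $C$ lies in the flat sector over a geodesic of $Y$. In polar coordinates on that sector, $\hat g_\pi$ has the form $u\,\psi(\vartheta)$, where $\psi$ is convex and $1$-Lipschitz, and $0\le\psi\le\frac12$. The Lipschitz bound follows. For smooth $\psi$, the Hessian has eigenvalues $0$ and $(\psi+\psi'')/u\ge0$, and convexity in general follows by approximating $\psi$ with its Bernstein polynomials.

Regard strings of length $NT$ as consisting of $N$ \textit{blocks} of length $T$. Take a copy $C_\sigma$ of $C$ for each string $\sigma$ of fewer than $N$ whole blocks, including the empty string. Glue the apex of each copy $C_{\sigma\beta}$ to the exit $(1,o_\beta)$ of $C_\sigma$. The result $Y'$ is a compact Hadamard space \cite[II.11.1]{BH} of dimension at most $k+1$ and diameter at most $2N$.

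We use two kinds of function on $Y'$. Let $D_\sigma$ be the convex set formed by the core of $C_\sigma$ and all the copies descending from $C_\sigma$. If $\sigma$ has $j-1$ blocks, define
\[
O_\sigma=\frac{\tau}{16^jN}\dist(\cdot,D_\sigma).
\]
Notice that $O_\sigma\le\tau/8$. Next, denoting by $\bar x$ the nearest point to $x$ in $C_\sigma$, define
\[
I_{\sigma,\pi}(x)=\begin{cases}\hat g_\pi(\bar x)+2d(x,\bar x)&\text{if }\hat g_\pi(\bar x)>0,\\0&\text{otherwise.}\end{cases}
\]
This function is $2$-Lipschitz, and is convex on $C_\sigma$ and on each piece attached to $C_\sigma$. Consider a geodesic entering $C_\sigma$ at an attachment point. If the value there is positive, then the incoming slope is $-2$. Otherwise the incoming slope is zero and the outgoing slope is nonnegative. Hence $I_{\sigma,\pi}$ is convex on $Y'$.

Each nonempty string of length at most $NT$ has a unique form $\sigma\pi$, where $\sigma$ consists of whole blocks and $1\le|\pi|\le T$. Associate with it the functions $O_\sigma$ and $I_{\sigma,\pi}$. Let $g'_{\sigma\pi}$ be the maximum of the functions associated with it and with its nonempty prefixes. Label a point $(u,y)\in C_\sigma$ by $\sigma\chi(y)$, padded with zeros, choosing any representation if the point has several.

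Fix a string $\omega$, with blocks $\omega^1,\dots,\omega^N$. Write $C_j,D_j,O_j,I_{j,\pi}$ for the objects with $\sigma=\omega^1\cdots\omega^{j-1}$. Property (i) is clear, and (ii) holds at the exit $(1,o_{\omega^N})$ of $C_N$. To verify (iii), consider a point $x=(u,y)\in C_\sigma$, where $\sigma$ has $j-1$ blocks, whose label first differs from $\omega$ in position $t$ of block $i$.

For $l>i$, the nearest point to $x$ in $C_l$ is its apex, so all the functions $I_{l,\pi}$ vanish at $x$. Moreover
\[
I_{i,\omega^i|t}(x)=I_{i,\omega^i}(x).
\]
Indeed, if $j<i$ then both sides vanish. If $j\ge i$, then the nearest point in $C_i$ lies over a point of $Y$ whose label is block $i$ of the label of $x$, so the induction hypothesis applies. It remains to bound the value at $x$ from below, and to dominate the values $O_l(x)$ for $l>i$.

If $j>i$, or if $j=i$ and $u\ge\frac14$, then $I_{i,\omega^i|t}(x)\ge\tau/4$, which exceeds all those values. Otherwise we have $C_\sigma=C_j$. Put $e=j$ if $j=i$, and $e=j+1$ if $j<i$. Then $e\le i$ and $\dist(x,D_e)\ge\frac14$, while for $l>e$,
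\[
\dist(x,D_l)~\le~1+(l-j)+\tfrac12~\le~l-e+\tfrac52~\le~\tfrac14\,16^{l-e}.
\]
Hence $O_l(x)\le O_e(x)$, and $O_e(x)\ge16^{-N}\tau/(4N)$.

Finally, divide the metric by $4N$ and the functions by $8N$. Since $16^{-N}/(32N^2)\ge2^{-8N}$, the induction is complete.
\end{proof}

The functions $g_\pi$ are not distance functions. To turn them into distance functions, we place a point behind a thin layer whose thickness varies with $g_\pi$. This enlarges the space, and so offers new query points. As Handler's algorithm illustrates, queries made close to $A$ can be especially informative. We neutralize them either with a small oracle error, or with one extra dimension in the form of a tiny acute triangle.

\begin{theorem}\label{lower}
Let $k\ge1$ be an integer and $0<\epsilon\le2^{-104k}$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $n=k+1$ and $0<\alpha\le1-\epsilon^{1/4}$, or
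\item $n=k+2$ and $\alpha=1$.
\end{enumerate}
Then there is a compact Hadamard space $X$ of dimension at most $n$ with the following property. Any randomized algorithm that finds an $\epsilon$-center with probability at least $\frac12$, for every nonempty finite set $A\subset X$ and every $\alpha$-oracle, needs in the worst case at least
\[
\frac14\Big\lfloor\frac{\log_2(1/\epsilon)}{52k}\Big\rfloor^{k}-1
\]
queries.
\end{theorem}

\begin{proof}
Apply Lemma \ref{strings} with $N=\lfloor\log_2(1/\epsilon)/(52k)\rfloor\ge2$, and set
\[
\eta=\tfrac12\epsilon^{1/4},\qquad\nu=\eta^3\tau,\qquad\mu=\frac{\nu}{8T}.
\]
Since $\tau/T>2^{-9kN}\ge2^{4kN}\epsilon^{1/4}\ge512\eta$, we have $\nu>512\eta^4=32\epsilon$ and $\mu>64\eta^4$. Multiply the metric of $Y$ by $\eta^2$. The functions
\[
\phi_\pi=\eta^3g_\pi+(T+1-|\pi|)\mu
\]
are then convex and $\eta$-Lipschitz, with values in $(0,\eta^3]$.

\smallskip
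\textit{The space.} Let $U\subset\R^2$ be the convex hull of three points of norm $\eta^2$, namely $v_0=\eta^2(0,1)$ and
\[
v_1=v_0,\ \ v_2=-v_0\ \text{ in case (a)},\qquad v_1,v_2=\eta^2\big(\pm\tfrac{24}{25},-\tfrac7{25}\big)\ \text{ in case (b)}.
\]
In case (b), $|v_1-v_2|=\frac{48}{25}\eta^2$ and $|v_0-v_1|=|v_0-v_2|=\frac85\eta^2$. In both cases, the origin is a convex combination $\sum_iw_iv_i$ with $w_0\ge\frac7{32}$. Since $\eta^2|v-v_i|\ge\langle v_i-v,v_i\rangle$, it follows that
\begin{equation}\label{weights}
\sum_iw_i|v-v_i|~\ge~\eta^2\qquad(v\in U).
\end{equation}

Call the product $Y\times U$ the \textit{body}, write $Y_i=Y\times\{v_i\}$, identify $Y_0$ with $Y$, and fix $y_0\in Y$. For $i=1,2$, glue a \textit{plain flap} $Y\times[0,1]$ by its bottom to $Y_i$, and denote its point $(y_0,1)$ by $b_i$. For each string $\pi$, glue to $Y_0$ a \textit{layered flap}. This consists of the warped product $Y\times_{\phi_\pi}[0,1]$, with length element $\sqrt{dy^2+\phi_\pi(y)^2ds^2}$, and a copy of the product $Y\times[0,1]$ glued on top. Denote the point $(y_0,1)$ of that copy by $a_\pi$.

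A warped product of Hadamard spaces with a positive continuous convex warping function is a Hadamard space \cite{AB}, and here its bottom and top are isometric copies of $Y$. All the gluings are thus along closed convex sets. The result $X$ is a compact Hadamard space \cite[II.11.1]{BH}, and its dimension is at most $n$.

A path from $y\in Y_0$ that crosses the warped layer with length $l$ satisfies $l\ge\phi_\pi(y)-\eta l$, while the vertical crossing has length $\phi_\pi(y)$. Hence
\[
|d(y,a_\pi)-1-\phi_\pi(y)|~\le~\eta^4\qquad(y\in Y_0).
\]
For $x\in X$, let $\bar x$ be its nearest point in $Y_0$, and let $\Delta=d(x,\bar x)$. Then
\begin{equation}\label{above}
d(x,a_\pi)~\le~1+\Delta+\phi_\pi(\bar x)+\eta^4.
\end{equation}
If $x$ lies in the body or in a plain flap, then its geodesic to $a_\pi$ meets $Y_0$ at some point $y$. Inequality \eqref{proj} gives $d(x,y)\ge(1-\eta^2)\Delta+\eta\, d(\bar x,y)$, so for such points $x$,
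\begin{equation}\label{below}
d(x,a_\pi)~\ge~1+(1-\eta^2)\Delta+\phi_\pi(\bar x)-\eta^4.
\end{equation}

\smallskip
\textit{The sets.} For $\omega\in\{0,1\}^T$, let $A=\{b_1,b_2,a_{\omega|1},\dots,a_{\omega|T}\}$, with $b_1$ as the given point. Evaluating $f$ at the point $(o_\omega,0)$ of the body shows
\[
f^*~\le~1+\eta^2+\tfrac18\nu+\eta^4~\le~1+2\eta^2.
\]
We claim that every $\epsilon$-center $x$ satisfies $\chi(\bar x)=\omega$. A point in a flap is at distance at least $1+\frac85\eta^2$ from $b_1$ or from $b_2$. For a point $x=(y,v)$ of the body with $\chi(y)\ne\omega$, inequality \eqref{below} gives $d(x,a_\omega)\ge1+|v-v_0|+\nu-3\eta^4$. Since also $d(x,b_i)\ge1+|v-v_i|$, inequality \eqref{weights} yields $f(x)\ge1+\eta^2+\frac7{32}\nu-3\eta^4$. In both situations $f(x)-f^*>\nu/16>\epsilon f^*$, proving the claim.

\smallskip
\textit{The oracle.} Given a query $x$, let $t$ be the first position in which $\chi(\bar x)$ and $\omega$ differ, with $t=T$ if they agree. The oracle returns the furthest point from $x$ among $b_1,b_2,a_{\omega|1},\dots,a_{\omega|t}$, breaking ties in that order. This answer depends only on $x$ and $\omega|t$. We check that it is valid, assuming as we may that $t<T$.

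First suppose that $x$ lies in the body or in a plain flap, and that $\Delta\le3\eta^2$. This covers the whole body. For $s>t$, Lemma \ref{strings} gives $\phi_{\omega|s}(\bar x)\le\phi_{\omega|t}(\bar x)-\mu$. Since $\mu>5\eta^4$, inequalities \eqref{above} and \eqref{below} show that $a_{\omega|t}$ is further from $x$ than $a_{\omega|s}$. The answer is thus an exact furthest point.

Next suppose that $x$ lies in a flap attached to $Y_i$, and exclude for now the index $i=2$ in case (a). Then some $j\in\{1,2\}$ satisfies $|v_i-v_j|\ge|v_i-v_0|+\eta^2/4$. For every string $\pi$ we deduce
\[
d(x,b_j)~\ge~\dist(x,Y_i)+|v_i-v_j|+1~>~\dist(x,Y_i)+|v_i-v_0|+1+2\eta^3~\ge~d(x,a_\pi),
\]
so again the answer is exact. This settles case (b).

In case (a), it remains to consider points $x$ in the plain flap attached to $Y_2$, with $\Delta>3\eta^2$. Since $Y_1=Y_0$, we have $d(x,b_1)\ge1+\Delta$. By \eqref{above}, the answer falls short of $f(x)$ by at most $2\eta^3$, whereas $f(x)-f^*\ge\eta^2$. The ratio is at most $2\eta\le1-\alpha$, so the answer is valid.

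\smallskip
\textit{The count.} Choose $\omega$ uniformly at random, and disclose the whole prefix $\omega|t$ with each answer. Conditional on the algorithm's random choices and on the longest prefix disclosed so far, the remaining bits are independent and uniform. A query therefore lengthens that prefix by at most $2$ in expectation. Treat the output as one more query. If it is an $\epsilon$-center, then all $T$ bits are disclosed. By Markov's inequality, an algorithm making at most $q$ queries succeeds with probability at most $2(q+1)/T$. Since $T=N^k$, the result follows.
\end{proof}

For fixed $n\ge2$ and $\alpha<1$, Theorems \ref{upper} and \ref{lower}(a) match as $\epsilon\downarrow0$. Since any $\alpha$-oracle with $\alpha\ge\frac12$ is also a $\frac12$-oracle, the order $\log^{n-1}(1/\epsilon)$ in fact holds uniformly over the range $\frac12\le\alpha\le1-\epsilon^{1/4}$.

For exact furthest points, take $\epsilon=2^{-104k}$ in Theorem \ref{lower}(b). In dimension $k+2$, the number of queries must then be at least
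\[
2^{k-2}-1~=~\tfrac14\epsilon^{-1/104}-1.
\]
Thus no bound polynomial in $n$ and $\log(1/\epsilon)$ holds across Hadamard spaces. Some power of $1/\epsilon$, as in the dimension-free bound of \cite{GL}, is unavoidable once the dimension has order $\log(1/\epsilon)$.

Two limitations remain. For exact furthest points, our bounds leave a gap of one logarithm. In addition, Theorem \ref{upper} counts only queries: its constant grows rapidly with $n$, and we have not bounded the cost of the auxiliary convex problems.

\end{document}
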